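# Recovering the Source Term in Elliptic Equations via Neural Networks: Minimax Rates and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an elliptic source term from $m$ noisy interior measurements at random points. For a source of smoothness $s\ge2$ and noise of level $\delta$ in the solution and its gradient, Duan, Jiao, Yang and Zhang obtained the rate $\delta^{1/2}$ for a Tikhonov-regularized physics-informed neural network, using more than $\delta^{-4}$ samples. We first show that the exact rate of their functional is $\delta^{3/5}$, unless the normal derivative of the source vanishes. We then introduce a fully discrete loss whose regularization parameter follows the local spacing of the samples. For every $s>0$, it yields the rate $\delta^{s/(s+1)}$ with $\mathcal O(\delta^{-d/(s+1)})$ samples and neurons. The rate and the sample size are both optimal, without logarithmic factors. More generally, we determine the minimax error jointly in the sample size and the levels of deterministic and random noise, with or without gradient data. It is reached by solving one linear system, is preserved by further training, and can be attained without knowing $s$.

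**AMS subject classifications:** 65N15, 65N20, 65N21, 62G05

**Key words:** Inverse source problem, physics-informed neural network, stability estimate, minimax rate, sample complexity.

## 1. Introduction

In groundwater modeling, gravimetry and biomedical imaging, one measures a field and wants to know what generates it. Each measurement has a cost, so the number of measurements needed for a given accuracy matters as much as the effect of noise.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, and consider

$$-\Delta u+Vu=f\quad\text{in }\Omega,\qquad \partial_nu=g\quad\text{on }\partial\Omega,\tag{1.1}$$

where $V\in L^\infty(\Omega)$ is known and $V\ge V_0>0$. Denote the true solution and source by $(u^\dagger,f^\dagger)$. At independent uniform points $x_1,\dots,x_m\in\Omega$ we observe

$$y_{\beta,i}=\partial^\beta u^\dagger(x_i)+\xi_{\beta,i}+\epsilon_{\beta,i},\qquad |\beta|\le\kappa.\tag{1.2}$$

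Here $\kappa=1$ if gradients are measured and $\kappa=0$ otherwise. We write $a=2-\kappa$ for the degree of ill-posedness. The perturbations $\xi_{\beta,i}$ are arbitrary subject to $|\xi_{\beta,i}|\le\delta$. Conditionally on the points, for each $\beta$ the variables $\epsilon_{\beta,i}$ are centered and uncorrelated, with variances at most $\sigma^2$.

Duan, Jiao, Yang and Zhang [6] treat the case $\kappa=1$, $\sigma=0$ with physics-informed neural networks (PINNs) [19] and an $H^1$ penalty on the source. Their main result, [6, Corollary 3.2], assumes $(u^\dagger,f^\dagger)\in H^{s+2}\times H^s$ with $s\ge2$. The same analysis appears in the recent account [11]. The table compares it with our results for $\sigma=0$; the constants $c,\mu>0$ are those of [6].

| | Smoothness | $L^2$ error of the source | Samples | Nonzero weights |
|---|---|---|---|---|
| [6], $\kappa=1$ | $s\ge2$ | $\delta^{1/2}$, up to a logarithm | $\delta^{-4-c\frac{d+1}{s-1-\mu}\log(d+2)}$ | $\delta^{-d/(s-1-\mu)}$ |
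| This paper, $\kappa=1$ | $s>0$ | $\delta^{s/(s+1)}$ | $\delta^{-d/(s+1)}$ | $\delta^{-d/(s+1)}$ |
| This paper, $\kappa=0$ | $s>0$ | $\delta^{s/(s+2)}$ | $\delta^{-d/(s+2)}$ | $\delta^{-d/(s+2)}$ |

Among later network methods, Kong, Yang and Yuan [12] analyze an alternating collocation scheme through its population loss, under $H^p$ regularity with $p>\max\{d/2+1,4\}$. Zhu, Wang and Zhang [23] prove convergence for growing networks stopped by a discrepancy principle.

Outside the network literature, the individual sources of error are well understood. Natterer [17] obtained optimal rates for continuous data with deterministic noise. We use his observation that a penalty may be smoother than the unknown. For random noise, see Stone [20] on derivative estimation and Chen, Zhang and Zou [4] on inverse source problems. DeVore et al. [5] determined how minimax regression rates depend on the level of Gaussian noise.

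Sampling inequalities [22] connect discrete and continuous norms through the global fill distance, which costs a logarithm for random points. Krieg, Novak and Sonnleitner [13] avoided this loss for noiseless function approximation by using moving least squares with a local radius. We adapt their idea and put such a radius into the penalty. Penalties that depend on data density have also been used in spline fitting [14].

The separate exponents below are therefore the expected ones. We address two further questions:

1. What is the best rate that the functional of [6] can deliver?
2. What is the minimax error as a joint function of $(\delta,\sigma,m)$, and can a fully discrete network method attain it?

To our knowledge, neither has been answered before.

### 1.1. Contributions

1. We improve the rate for the functional of [6] to $\delta^{3/5}$ by changing only its regularization parameter. We also show that a boundary layer prevents any further improvement (Theorem 2.1).
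2. We prove that the minimax $L^2$ error for sources of smoothness $s>0$ has the exact order
$$\delta^{\frac{s}{s+a}}+\Big(\frac{\sigma^2}{m}\Big)^{\frac{s}{2s+2a+d}}+m^{-\frac sd},$$
and that a fully discrete tanh network method attains it (Theorems 3.2 and 3.3). The method needs neither the flux $g$, nor $s>d/2$, nor the global solution of a nonconvex problem.
3. We show that the same bound holds for networks of arbitrarily large depth and size when the penalty is integrated exactly. We also give a parameter rule that does not use the smoothness or the norm of the source (Theorem 3.4).

### 1.2. Preliminaries and notations

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Sobolev norms are taken over $\Omega$ unless another set is indicated. Put

$$\langle v,w\rangle_m=\frac{|\Omega|}{m}\sum_{i=1}^m v(x_i)w(x_i),\qquad \|v\|_m^2=\langle v,v\rangle_m,\qquad \mathsf r(u,f)=f+\Delta u-Vu.$$

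The empirical notation also applies to vectors indexed by $i$. Values of $L^2$ functions at the random points are well defined almost surely.

Let $P_N$ be the Fourier projection in $L^2(\mathbb R^d)$ onto the frequencies $|\zeta|\le N$.

**Definition 1.1** (Smoothness Class). For $t>0$, let

$$\|v\|_{(t)}=\inf_{\tilde v|_\Omega=v}\ \sup_{N\ge0}\,(1+N)^t\|\tilde v-P_N\tilde v\|_{L^2(\mathbb R^d)}.$$

The class $\mathcal K_s(M)$ consists of the pairs $(u,f)$ with $\mathsf r(u,f)=0$ in $\Omega$ and $\|u\|_{(s+2)}+\|f\|_{(s)}\le M$.

This is the norm of the Besov space $B^t_{2,\infty}(\Omega)$, and $\|v\|_{(t)}\le C\|v\|_{H^t}$. Every pair admitted in [6] thus belongs to such a class.

Fix an integer $k>\max\{s,d/2\}$, and set $q=k+2$ and $K=6q+7d$. Let $B_0$ be a ball centered at the origin that contains the $1$-neighborhood of $\Omega$. Let $B_1$ be the concentric ball with radius larger by one. Unless stated otherwise, $C,c>0$ depend only on $\Omega,k,s$ and $\|V\|_{L^\infty}$, and they depend on $s$ only in statements where $s$ occurs.

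**Definition 1.2** (Shallow Networks). For $N\ge2$, let $\mathcal S_N$ be the set of networks of any finite width

$$x\mapsto\sum_j\alpha_j\tanh(\omega_j\cdot x+b_j),\qquad |\omega_j|\le N/\log N.$$

We identify a network with its list of parameters.

**Lemma 1.1.** *For $N\ge2$ there are explicit pairs $(\omega_j,b_j)$, $1\le j\le n\le CN^d$, with $|\omega_j|\le N/\log N$ and $|b_j|\le CN$, that have the following property. For every real $v=P_Nv\in L^2(\mathbb R^d)$ there is $\alpha\in\mathbb R^n$ such that*

$$\Big\|v-\sum_{j=1}^n\alpha_j\tanh(\omega_j\cdot x+b_j)\Big\|_{C^q(B_1)}\le CN^{-q}\|v\|_{L^2(\mathbb R^d)},\qquad n|\alpha|_2^2\le CN^{K-2q}\|v\|_{L^2(\mathbb R^d)}^2.$$

Optimal approximation with prescribed inner weights goes back to Mhaskar [16]. Closely related constructions are given in [2, 8], with polynomial coefficient bounds in [2]. We claim no novelty for Lemma 1.1, and prove it in Appendix A in the form we need.

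Section 2 presents the stability estimates and the method, and Section 3 the oracle inequality and the rates. Section 4 contains the proofs, and Section 5 discusses limitations.

## 2. Reconstruction Methods

We begin with the population risk of [6]. For noise functions with $\|\xi_\beta\|_{L^\infty}\le\delta$, it is defined on $H^2\times H^1$ by

$$L_\lambda(u,f)=\sum_{|\beta|\le1}\|\partial^\beta(u-u^\dagger)-\xi_\beta\|^2+\|\mathsf r(u,f)\|^2+\|\partial_nu-g\|_{L^2(\partial\Omega)}^2+\lambda\|f\|_{H^1}^2.$$

**Theorem 2.1** (Exact Rate for the $H^1$ Penalty). *Let $\partial\Omega$ be smooth, let $(u^\dagger,f^\dagger)\in H^2\times H^2$ satisfy (1.1), and let $\delta,\lambda\in(0,1]$. The following hold with constants depending only on $\Omega,V,f^\dagger$.*

*(i) If $L_\lambda(u,f)\le\lambda\|f^\dagger\|_{H^1}^2+\eta^2$ with $\eta\ge0$, then*

$$\|u-u^\dagger\|_{H^1}+\lambda^{1/4}\|f-f^\dagger\|\le C(\delta+\eta+\lambda^{5/8}).$$

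*(ii) If $\partial_nf^\dagger\not\equiv0$, there are admissible noise functions for which every pair with $L_\lambda(u,f)\le\inf L_\lambda+c\delta^2$ satisfies*

$$\|f-f^\dagger\|\ge c\big(\lambda^{3/8}+\delta\lambda^{-1/4}\big)\ge c\,\delta^{3/5}.$$

**Remark 2.1** (The Estimator of [6]). Keep the networks and sample size of [6, Corollary 3.2], but take $\lambda=\delta^{8/5}$. These networks approximate the true pair within $\mathcal O(\delta)$ in $H^2\times H^1$, so their least risk is at most $\lambda\|f^\dagger\|_{H^1}^2+C(\delta^2+\lambda\delta)$. At a fixed confidence level, the generalization bound [6, (5.14), (5.19)] then gives the hypothesis of (i) with $\eta=\mathcal O(\delta)$, up to a logarithm. The same estimator therefore has the rate $\delta^{3/5}$, up to that logarithm.

The obstruction in (ii) is the natural boundary condition $\partial_nf=0$ of the penalty, an effect familiar from smoothing splines [21]. It is present even for $C^\infty$ sources, so we change the functional.

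Fix a resolution $h\in[m^{-1/d},1/2]$ and put $N=1/h$. Consider the dyadic cubes $Q\subset\Omega$ of side $\ell(Q)\le1$. Call $Q$ *sparse* if it contains fewer than $m|Q|/(2|\Omega|)$ sample points. We need two geometric constants.

- Since $\Omega$ is Lipschitz, there is $\gamma\in(0,1)$ such that $\Omega\cap B(x,t/2)$ contains a dyadic cube of side at least $\gamma t$ whenever $x\in\Omega$ and $0<t\le1$.
- By Markov's polynomial inequality, there is a power of two $J$ such that every polynomial $p$ of degree at most $k+1$ satisfies $|p|\ge\frac12\sup_Q|p|$ throughout one of the $J^d$ congruent subcubes of $Q$.

With $A=2J/\gamma$, define the *local resolution*

$$\rho(x)=\max\Big\{h,\ \sup_{Q\text{ sparse}}\big(A\ell(Q)-\operatorname{dist}(x,Q)\big)\Big\}.\tag{2.1}$$

This function is $1$-Lipschitz and is determined by the point counts in $\mathcal O(h^{-d})$ cubes. Let $\mathcal G$ be the event $\sup\rho\le1$. It says that no cube with $A\ell(Q)>1$ is sparse, so it does not depend on $h$.

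**Lemma 2.1** (Local Sampling Inequality). *We have $\mathbb P(\mathcal G^c)\le Ce^{-cm}$, and $\mathbb E\rho(x)^{2(k+a)}\le Ch^{2(k+a)}$ for all $x\in\mathbb R^d$. On $\mathcal G$, for all integers $d/2<r\le k+2$ and all $v\in H^r(B_0)$,*

$$\|v\|^2\le C\Big(\|v\|_m^2+\int_{B_0}\rho^{2r}|D^rv|^2\,dx\Big).\tag{2.2}$$

We accordingly use $\rho^{2(k+a)}$ as a spatially varying regularization parameter:

$$\mathcal R(u,f)=\int_{B_0}\rho^{2(k+a)}G(u,f)\,dx,\qquad G(u,f)=\sum_{|\beta|\le k+2}|\partial^\beta u|^2+\sum_{|\beta|\le k}|\partial^\beta f|^2.$$

**Theorem 2.2** (Stability from Samples). *On $\mathcal G$, every $(w,\phi)\in H^{k+2}(B_0)\times H^k(B_0)$ satisfies*

$$\|w\|_{H^\kappa}^2+h^{2a}\|\phi\|^2\le C\mathcal Q(w,\phi),$$

*where*

$$\mathcal Q(w,\phi)=\sum_{|\beta|\le\kappa}\|\partial^\beta w\|_m^2+h^{2a}\|\mathsf r(w,\phi)\|_m^2+\mathcal R(w,\phi).$$

For a family of pairs $(u_\theta,f_\theta)$ and a penalty $\mathcal P$, define the empirical risk

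$$\widehat L(\theta)=\sum_{|\beta|\le\kappa}\|\partial^\beta u_\theta-y_\beta\|_m^2+h^{2a}\|\mathsf r(u_\theta,f_\theta)\|_m^2+\mathcal P(\theta).\tag{2.3}$$

For $\theta\in\mathcal S_N\times\mathcal S_N$ with outer weights $\alpha,\alpha'$, we use the fully discrete penalty

$$\widehat{\mathcal R}(\theta)=\tilde h^d\sum_{z\in\tilde h\mathbb Z^d\cap B_1}\rho(z)^{2(k+a)}G(u_\theta,f_\theta)(z)+h^K\big(|\alpha|_1^2+|\alpha'|_1^2\big),\qquad \tilde h=\frac{h}{K+q}.\tag{2.4}$$

Its grid has $\mathcal O(h^{-d})$ points and requires no measurements.

**Algorithm 2.1** (Source Recovery at Resolution $h$). Use (2.3) with $\mathcal P=\widehat{\mathcal R}$.

1. Compute $\rho$. If $\mathcal G$ fails, return $(0,0)$.
2. Give both networks the inner parameters of Lemma 1.1. Replace $|\alpha|_1^2+|\alpha'|_1^2$ in (2.4) by its upper bound $n(|\alpha|_2^2+|\alpha'|_2^2)$. Minimize the resulting quadratic risk over the outer weights, obtaining $\theta_0$.
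3. Choose, measurably, any $\hat\theta\in\mathcal S_N\times\mathcal S_N$ with $\widehat L(\hat\theta)\le\widehat L(\theta_0)$.

**Output:** $(\hat u_h,\hat f_h)=(u_{\hat\theta},f_{\hat\theta})$.

Step 2 is a positive definite linear system of order $\mathcal O(h^{-d})$. In Step 3 one may keep $\theta_0$, or add neurons and train all the weights. Global minimizers over any width at least $n$ are also allowed.

## 3. Convergence Analysis

Theorem 2.2 controls the error directly by empirical quantities. The analysis therefore needs no complexity bound for the network class.

### 3.1. Oracle inequality

Write $\operatorname{err}_h(u,f)=\|u-u^\dagger\|_{H^\kappa}^2+h^{2a}\|f-f^\dagger\|^2$. Let $\mathcal H_h$ be $H^{k+a}(\Omega)$ with the Hilbert norm given by $\|v\|_{\mathcal H_h}^2=\|v\|^2+h^{2(k+a)}\|v\|_{H^{k+a}}^2$. Put

$$Z_{\beta,h}=\sup_{\|v\|_{\mathcal H_h}\le1}\langle\epsilon_\beta,v\rangle_m,\qquad Z_h=\sum_{|\beta|\le\kappa}Z_{\beta,h}.$$

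**Theorem 3.1** (An Oracle Inequality for Arbitrary Classes). *Consider any family of pairs in $H^{k+2}(B_0)\times H^k(B_0)$ with $\mathcal R(u_\theta,f_\theta)\le C_0\mathcal P(\theta)$ on $\mathcal G$. On this event, $\widehat L(\hat\theta)\le\widehat L(\theta)+\eta^2$ implies*

$$\operatorname{err}_h(u_{\hat\theta},f_{\hat\theta})\le C\big(\mathcal E_{\rm app}(\theta)+\delta^2+Z_h^2+\eta^2\big),$$

*where $C$ also depends on $C_0$, and*

$$\mathcal E_{\rm app}(\theta)=\operatorname{err}_h(u_\theta,f_\theta)+\sum_{|\beta|\le\kappa}\|\partial^\beta(u_\theta-u^\dagger)\|_m^2+h^{2a}\|\mathsf r(u_\theta,f_\theta)\|_m^2+\mathcal P(\theta).$$

*Moreover, $\mathbb EZ_h^2\le C\sigma^2/(mh^d)$.*

### 3.2. Convergence rates

The discrete penalty satisfies the hypothesis of Theorem 3.1 at every width.

**Lemma 3.1.** *On $\mathcal G$, we have $\mathcal R(u_\theta,f_\theta)\le C\widehat{\mathcal R}(\theta)$ for all $\theta\in\mathcal S_N\times\mathcal S_N$.*

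Define

$$h_*=\max\Big\{\Big(\frac\delta M\Big)^{\frac1{s+a}},\ \Big(\frac{\sigma^2}{M^2m}\Big)^{\frac1{2s+2a+d}},\ m^{-\frac1d}\Big\},\tag{3.1}$$

and assume from now on that $h_*\le1/2$.

**Theorem 3.2** (Convergence Rates of Reconstructions). *Let $s>0$, $(u^\dagger,f^\dagger)\in\mathcal K_s(M)$ and $h\in[m^{-1/d},1/2]$.*

*(i) The output of Algorithm 2.1 satisfies*

$$\mathbb E\operatorname{err}_h(\hat u_h,\hat f_h)\le C\Big(M^2h^{2s+2a}+\delta^2+\frac{\sigma^2}{mh^d}\Big).\tag{3.2}$$

*In particular, for $h=h_*$,*

$$\mathbb E\|\hat f_h-f^\dagger\|^2\le CM^2h_*^{2s},\qquad \mathbb E\|\hat u_h-u^\dagger\|_{H^\kappa}^2\le CM^2h_*^{2s+2a}.$$

*(ii) Alternatively, take $\mathcal P=\mathcal R$. Let both networks range over all tanh networks with at most $L\ge1$ hidden layers and at most $S\ge Ch^{-d}$ nonzero weights, bounded by $R\ge C(1+M)h^{-K}$. On $\mathcal G$, return a pair whose risk is within $M^2h^{2s+2a}$ of the infimum, and otherwise return $(0,0)$. Then (3.2) holds with a constant independent of $L,S,R$.*

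**Theorem 3.3** (Minimax Lower Bound). *Suppose that $V$ is of class $C^k$ on some closed cube in $\Omega$, and that the $\epsilon_{\beta,i}$ are i.i.d. centered Gaussian variables of variance $\sigma^2\ge0$, independent of the points. Then every estimator $(\hat u,\hat f)$ satisfies*

$$\sup\mathbb E\|\hat f-f^\dagger\|^2\ge cM^2h_*^{2s},\qquad \sup\mathbb E\|\hat u-u^\dagger\|_{H^\kappa}^2\ge cM^2h_*^{2s+2a},$$

*where $c$ also depends on $V$. The suprema are over the pairs in $\mathcal K_s(M)$ with $g=0$ and $\|u^\dagger\|_{H^{s+2}}+\|f^\dagger\|_{H^s}\le M$, and over perturbations $\xi_{\beta,i}=\xi_\beta(x_i)$ with $\|\xi_\beta\|_{L^\infty}\le\delta$.*

Taking $\sigma=0$ and $M=1$ gives the results in the table.

**Corollary 3.1** (Bounded Noise). *Let $\sigma=0$, $M=1$, $h=\delta^{1/(s+a)}\in(0,1/2]$ and $m\ge\delta^{-d/(s+a)}$. With $\mathcal O(\delta^{-d/(s+a)})$ neurons, Algorithm 2.1 gives*

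$$\big(\mathbb E\|\hat u_h-u^\dagger\|_{H^\kappa}^2\big)^{1/2}\le C\delta,\qquad \big(\mathbb E\|\hat f_h-f^\dagger\|^2\big)^{1/2}\le C\delta^{s/(s+a)}.$$

*For $V$ as in Theorem 3.3, no method improves these orders, whatever the sample size. No method attains them with $o(\delta^{-d/(s+a)})$ samples.*

The choice $h=h_*$ uses $s$ and $M$. Lepski's principle [15], in the form of [10], removes this dependence. Let $h,h'$ range over the powers of two in $[m^{-1/d},1/2]$, and set

$$\nu(h)=C_*h^{-a}\Big(\delta+\frac{\sigma}{\sqrt{mh^d}}\Big),\qquad D(h)=\max_{h'\le h}\big(\|\hat f_h-\hat f_{h'}\|-2\nu(h')\big)_+ .$$

Let $\hat h$ minimize $D(h)+2\nu(h)$.

**Theorem 3.4** (Unknown Smoothness). *Suppose in addition that the observations $(x_i,(\epsilon_{\beta,i})_\beta)$ are independent and that $\mathbb E(|\epsilon_{\beta,i}|^{14}\mid x_i)\le\sigma^{14}$. There is $C_*$, depending only on $\Omega,k,\|V\|_{L^\infty}$, such that for all $0<s<k$, all $M$ with $h_*\le1/2$ and all $(u^\dagger,f^\dagger)\in\mathcal K_s(M)$,*

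$$\mathbb E\|\hat f_{\hat h}-f^\dagger\|^2\le CM^2h_*^{2s}.$$

**Remark 3.1** (High-Probability Form). For independent $(x_i,(\epsilon_{\beta,i})_\beta)$, the median device of [18] gives confidence $1-\tau$. Run the algorithm on $b=\lceil8\log(1/\tau)\rceil$ disjoint blocks of equal size. In the norm defining $\operatorname{err}_h$, select the output that is the center of the smallest ball containing more than half of the outputs. The bounds from Theorem 3.1 involve $\xi$ only through $\delta$, so they are independent across blocks. By the Markov and Hoeffding inequalities, with probability at least $1-\tau$ more than half of them are at most four times the right side of (3.2), with $\lfloor m/b\rfloor$ in place of $m$. The triangle inequality then bounds $\operatorname{err}_h$ for the selected output by $36$ times that quantity.

## 4. Proofs of Lemmas and Theorems

### 4.1. Proofs of stability estimates

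*Proof of Theorem 2.1.* For $z=(w,\phi)\in X=H^2\times H^1$, define

$$E(z)^2=\|w\|_{H^1}^2+\|\mathsf r(w,\phi)\|^2+\|\partial_nw\|_{L^2(\partial\Omega)}^2+\lambda\|\phi\|_{H^1}^2,$$

and let $[\cdot,\cdot]$ be the associated inner product. Then

$$L_\lambda(u^\dagger+w,f^\dagger+\phi)=L_\lambda(u^\dagger,f^\dagger)+E(z)^2-2\ell_1(z)-2\ell_2(z),\tag{4.1}$$

where $\ell_1(z)=-\lambda(f^\dagger,\phi)_{H^1}$ and $\ell_2(z)=\sum_{|\beta|\le1}(\xi_\beta,\partial^\beta w)$.

**Step 1. Upper bound.** As in [6], Green's formula gives

$$\|\phi\|^2=(\mathsf r(w,\phi)+Vw,\phi)+(\nabla w,\nabla\phi)-\int_{\partial\Omega}\phi\,\partial_nw\le CE(z)\|\phi\|_{H^1}.$$

Hence

$$\|\phi\|_{H^1}\le\lambda^{-1/2}E(z),\qquad \|\phi\|\le C\lambda^{-1/4}E(z).\tag{4.2}$$

Since $f^\dagger\in H^2$, we also have

$$(f^\dagger,\phi)_{H^1}=(f^\dagger-\Delta f^\dagger,\phi)+\int_{\partial\Omega}\phi\,\partial_nf^\dagger.\tag{4.3}$$

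Lemma A.1(c) and (4.2) yield

$$|\ell_1(z)|\le C\lambda\|\phi\|^{1/2}\|\phi\|_{H^1}^{1/2}\le C\lambda^{5/8}E(z).$$

Also $|\ell_2(z)|\le C\delta E(z)$ and $L_\lambda(u^\dagger,f^\dagger)\ge\lambda\|f^\dagger\|_{H^1}^2$. Under the hypothesis of (i), identity (4.1) gives $E(z)^2\le\eta^2+C(\delta+\lambda^{5/8})E(z)$. Together with (4.2), this proves (i).

For (ii), let $\bar X$ be the completion of $X$ in the norm $E$. The maps $z\mapsto w$ and $z\mapsto\phi$ extend continuously from $\bar X$ to $H^1$, and (4.2) remains valid. Let $z_j\in\bar X$ be the Riesz representative of $\ell_j$, with components $w_j,\phi_j$. By Step 1, $\|w_1\|_{H^1}\le E(z_1)\le C\lambda^{5/8}$.

**Step 2. The boundary layer.** Choose a smooth function $\psi_0$ on $\partial\Omega$ with $\int_{\partial\Omega}\psi_0\,\partial_nf^\dagger=1$. Choose $\chi\in C_c^\infty([0,1))$ equal to $1$ near zero, with $\int\chi=0$. In normal coordinates $x=y-tn(y)$, and for small $b>0$, set $\psi(x)=\psi_0(y)\chi(t/b)$. Then

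$$\partial_n\psi=0,\qquad \|\psi\|\le Cb^{1/2},\qquad \|\psi\|_{H^2}\le Cb^{-3/2},\qquad \|\psi\|_{(H^1)^*}\le Cb^{3/2}.$$

The last bound follows by integrating by parts in $t$, because the primitive of $\chi(t/b)$ is $\mathcal O(b)$ and vanishes at $t=0$ and for $t\ge b$.

Let $v\in H^2$ solve $-\Delta v+Vv=\psi$ with $\partial_nv=0$. By coercivity, $\|v\|_{H^1}\le Cb^{3/2}$. The identity $[z_1,(v,\psi)]=\ell_1(v,\psi)$ reads

$$(w_1,v)_{H^1}+\lambda(\phi_1,\psi-\Delta\psi)=-\lambda(f^\dagger,\psi)_{H^1}.$$

Using (4.3), we obtain

$$1-Cb^{1/2}\le C\lambda^{-3/8}b^{3/2}+Cb^{-3/2}\|\phi_1\|.$$

Taking $b$ to be a sufficiently small fixed multiple of $\lambda^{1/4}$ gives $\|\phi_1\|\ge c\lambda^{3/8}$.

**Step 3. Oscillating noise.** Fix a unit vector $e$ and a nonzero $\chi_0\in C_c^\infty(\Omega)$ with $\|\chi_0\|_{L^\infty}+\|\nabla\chi_0\|_{L^\infty}\le1$. For small $b>0$, put

$$v=\delta b\,\chi_0(x)\sin(e\cdot x/b),\qquad \xi_\beta=\partial^\beta v,\qquad \psi=-\Delta v.$$

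This noise is admissible, $\|\psi\|\ge c\delta/b$ and $\|\psi\|_{H^1}\le C\delta/b^2$. For $z=(w,\phi)\in X$,

$$[(v,\psi)-z_2,z]=-(Vv,\mathsf r(w,\phi))+\lambda(\psi,\phi)_{H^1}.$$

Thus $E((v,\psi)-z_2)\le C\delta(b+\lambda^{1/2}b^{-2})$. For $b=T\lambda^{1/4}$, inequality (4.2) gives

$$\|\phi_2\|\ge\delta\lambda^{-1/4}\big(cT^{-1}-CT^{-2}-CT\lambda^{1/4}\big).$$

Fix $T$ large and then $\lambda_0$ small. For $\lambda\le\lambda_0$ we get $\|\phi_2\|\ge c\delta\lambda^{-1/4}$. For $\lambda>\lambda_0$ we take zero noise instead, and note that $\delta\lambda^{-1/4}\le C\lambda^{3/8}$.

**Step 4. Conclusion.** After changing the sign of the noise if necessary,

$$\|\phi_1+\phi_2\|\ge\max\{\|\phi_1\|,\|\phi_2\|\}\ge c(\lambda^{3/8}+\delta\lambda^{-1/4}).$$

By (4.1) and density, $L_\lambda(u^\dagger+w,f^\dagger+\phi)-\inf L_\lambda=E(z-z_1-z_2)^2$. If this is at most $c'\delta^2$, then $\|\phi-\phi_1-\phi_2\|\le C\sqrt{c'}\,\delta\lambda^{-1/4}$ by (4.2). A small $c'$ gives the first inequality in (ii). The second follows from $(\lambda^{3/8})^{2/5}(\delta\lambda^{-1/4})^{3/5}=\delta^{3/5}$. $\square$

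*Proof of Lemma 2.1.* By Chernoff's bound, a cube of side $\ell$ is sparse with probability at most $\exp(-m\ell^d/(8|\Omega|))$. The number of cubes with $A\ell>1$ is a fixed constant, so $\mathbb P(\mathcal G^c)\le Ce^{-cm}$.

If $\rho(x)>t\ge h$, some sparse cube of side $\ell>t/A$ lies within distance $A\ell$ of $x$. There are at most $C$ such cubes of each side. Since $mh^d\ge1$,

$$\mathbb P(\rho(x)>t)\le C\sum_{\text{dyadic }\ell>t/A}e^{-cm\ell^d}\le Ce^{-c(t/h)^d}.$$

Integration in $t$ proves the moment bound.

Now assume $\mathcal G$ and fix $x\in\Omega$. Put $t=\rho(x)$ and $U_x=B(x,t/2)\subset B_0$. By Lemma A.1(a), there is a polynomial $p$ of degree less than $r$ with

$$\|v-p\|_{L^\infty(U_x)}\le Ct^{r-d/2}\|D^rv\|_{L^2(U_x)}.$$

Choose a dyadic cube $Q\subset\Omega\cap U_x$ of side at least $\gamma t$, and one of its $J^d$ subcubes $Q'$ on which $|p|\ge\frac12\sup_Q|p|$. The cube $Q'$ is not sparse, since otherwise (2.1) would give $\rho(x)\ge2t-t/2>t$. It therefore contains at least $cmt^d$ sample points.

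Equivalence of norms on polynomials gives $|p(x)|\le C\sup_Q|p|\le C|p(x_i)|$ for each $x_i\in Q'$. Squaring and averaging over these points, we find

$$v(x)^2\le C\rho(x)^{-d}\Big(\frac1m\sum_{x_i\in U_x}v(x_i)^2+\rho(x)^{2r}\int_{U_x}|D^rv|^2\Big).\tag{4.4}$$

For $y\in U_x$, the Lipschitz property gives $\rho(x)/2\le\rho(y)\le3\rho(x)/2$, and in particular $|x-y|\le\rho(y)$. Hence $\int_\Omega\mathbf 1_{\{y\in U_x\}}\rho(x)^{-d}\,dx\le C$ for every $y$. Integrating (4.4) over $\Omega$ and using Fubini's theorem proves (2.2). $\square$

*Proof of Theorem 2.2.* Apply (2.2) with $r=k+a$ to $\partial^\beta w$, $|\beta|\le\kappa$. Since $r+\kappa=k+2$ and $\rho\ge h$, we obtain

$$\|w\|_{H^\kappa}^2+h^{2(k+a)}\|w\|_{H^{k+2}}^2\le C\mathcal Q(w,\phi).\tag{4.5}$$

Lemma A.1(b) then gives $h^{2a}\|\Delta w\|^2\le C\mathcal Q(w,\phi)$.

Next apply (2.2) with $r=k$ to $\psi=\phi+\Delta w$. We have $\|\psi\|_m\le\|\mathsf r(w,\phi)\|_m+\|V\|_{L^\infty}\|w\|_m$ and $h^{2a}\rho^{2k}\le\rho^{2(k+a)}$. Therefore $h^{2a}\|\psi\|^2\le C\mathcal Q(w,\phi)$. The result follows from $\phi=\psi-\Delta w$. $\square$

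### 4.2. Proof of the oracle inequality

*Proof of Theorem 3.1.* Put $w=u_{\hat\theta}-u_\theta$, $\phi=f_{\hat\theta}-f_\theta$ and $e_\beta=\partial^\beta(u^\dagger-u_\theta)+\xi_\beta$. Then $y_\beta-\partial^\beta u_\theta=e_\beta+\epsilon_\beta$. Expand the squares in $\widehat L(\hat\theta)\le\widehat L(\theta)+\eta^2$ and cancel $\|e_\beta+\epsilon_\beta\|_m^2$. This gives

$$\sum_{|\beta|\le\kappa}\|\partial^\beta w\|_m^2+h^{2a}\|\mathsf r(u_{\hat\theta},f_{\hat\theta})\|_m^2+\mathcal P(\hat\theta)\le2\sum_{|\beta|\le\kappa}\langle e_\beta+\epsilon_\beta,\partial^\beta w\rangle_m+\mathcal E_{\rm app}(\theta)+\eta^2.$$

The residual $\mathsf r$ is linear, and $\mathcal R(w,\phi)\le2C_0(\mathcal P(\hat\theta)+\mathcal P(\theta))$. Consequently,

$$\mathcal Q(w,\phi)\le C\Big(\sum_{|\beta|\le\kappa}|\langle e_\beta+\epsilon_\beta,\partial^\beta w\rangle_m|+\mathcal E_{\rm app}(\theta)+\eta^2\Big).$$

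We have $\|e_\beta\|_m\le\mathcal E_{\rm app}(\theta)^{1/2}+C\delta$, and (4.5) gives $\|\partial^\beta w\|_{\mathcal H_h}^2\le C\mathcal Q(w,\phi)$. The sum is therefore at most

$$C\big(\mathcal E_{\rm app}(\theta)^{1/2}+\delta+Z_h\big)\mathcal Q(w,\phi)^{1/2}.$$

Young's inequality, Theorem 2.2 and the triangle inequality prove the first assertion.

By Lemma A.1(b), evaluation at $x\in\Omega$ has a representative $\mathsf k_x\in\mathcal H_h$ of norm at most $Ch^{-d/2}$. Thus

$$Z_{\beta,h}=\Big\|\frac{|\Omega|}{m}\sum_{i=1}^m\epsilon_{\beta,i}\mathsf k_{x_i}\Big\|_{\mathcal H_h}.\tag{4.6}$$

Conditionally on the points, the cross terms in its square have mean zero. Hence $\mathbb EZ_{\beta,h}^2\le C\sigma^2/(mh^d)$. $\square$

### 4.3. Proofs of convergence rates

*Proof of Lemma 3.1.* Choose a Schwartz function $\Phi$ whose Fourier transform equals $1$ on $|\zeta|\le1$ and vanishes for $|\zeta|\ge2$. Define

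$$Iv(x)=\sum_{z\in\tilde h\mathbb Z^d}v(z)\,\Phi\big((x-z)/\tilde h\big).$$

This operator is uniformly bounded in the supremum norm. By Poisson summation, it reproduces $e^{i\zeta\cdot x}$ for $|\zeta|\le1/\tilde h$.

For $|\omega|\le N/\log N$, split the integral in

$$\tanh(\omega\cdot x+b)=\int_0^\infty\frac{\sin(t(\omega\cdot x+b))}{\sinh(\pi t/2)}\,dt$$

at $T=(K+q)\log N$. The first part has frequencies at most $T|\omega|\le1/\tilde h$, so $I$ reproduces it and its derivatives. Sum and integral may be interchanged here because the integrand grows at most linearly in $x$, uniformly in $t\in(0,T)$. The second part and its derivatives up to order $q$ are bounded on $\mathbb R^d$ by $CN^qe^{-T}=Ch^K$.

Let $v$ be a derivative of order at most $q$ of a network in $\mathcal S_N$ with outer weights $\alpha$. We have shown that $|v-Iv|\le Ch^K|\alpha|_1$, and clearly $|v|\le CN^q|\alpha|_1$. For $x\in B_0$, nodes outside $B_1$ are at distance at least one from $x$. The rapid decay of $\Phi$ therefore gives

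$$|v(x)|\le\sum_{z\in\tilde h\mathbb Z^d\cap B_1}|v(z)|\,\big|\Phi\big((x-z)/\tilde h\big)\big|+Ch^K|\alpha|_1.$$

Since $\rho$ is $1$-Lipschitz and $\rho\ge\tilde h$, we have $\rho(x)\le\rho(z)(1+|x-z|/\tilde h)$. Put $\Psi(y)=(1+|y|)^{2(k+a)}|\Phi(y)|$. The Cauchy–Schwarz inequality and $\rho\le1$ yield

$$\rho(x)^{2(k+a)}v(x)^2\le C\sum_{z\in\tilde h\mathbb Z^d\cap B_1}\rho(z)^{2(k+a)}v(z)^2\,\Psi\big((x-z)/\tilde h\big)+Ch^{2K}|\alpha|_1^2.$$

Integrate over $B_0$ and sum over the derivatives occurring in $G$. $\square$

*Proof of Theorem 3.2.*

**Step 1. A comparison pair.** Extend $u^\dagger$ and $f^\dagger$ within a factor two of the infima in Definition 1.1. Let $u_N,f_N$ be the projections of these extensions by $P_N$. Summation over dyadic frequency shells, using $0<s<k$, gives

$$\|u_N-u^\dagger\|_{H^j}\le CMh^{s+2-j}\quad(j=0,1,2),\qquad \|f_N-f^\dagger\|\le CMh^s,\tag{4.7}$$

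$$\|u_N\|_{H^{k+2}(\mathbb R^d)}+\|f_N\|_{H^k(\mathbb R^d)}\le CMh^{s-k}.\tag{4.8}$$

Lemma 1.1 provides a deterministic parameter $\theta^*$ whose networks $(u^*,f^*)$ lie within $CMh^q$ of $(u_N,f_N)$ in $C^q(B_1)$. Its outer weights satisfy

$$h^Kn(|\alpha|_2^2+|\alpha'|_2^2)\le CM^2h^{2q}\le CM^2h^{2s+2a}.\tag{4.9}$$

In particular, (4.7) also holds for $(u^*,f^*)$. Since $\mathsf r(u^\dagger,f^\dagger)=0$, it follows that $\|\mathsf r(u^*,f^*)\|\le CMh^s$. For fixed $v$ we have $\mathbb E\|v\|_m^2=\|v\|^2$. The first three terms of $\mathcal E_{\rm app}(\theta^*)$ thus have expectation at most $CM^2h^{2s+2a}$.

**Step 2. The penalty.** If $v=P_Nv$, Parseval's identity gives $\tilde h^d\sum_{z\in\tilde h\mathbb Z^d}v(z)^2=\|v\|_{L^2(\mathbb R^d)}^2$, because $N<\pi/\tilde h$. Hence (4.8) implies

$$\int_{B_0}G(u^*,f^*)\,dx+\tilde h^d\sum_{z\in\tilde h\mathbb Z^d\cap B_1}G(u^*,f^*)(z)\le CM^2h^{2s-2k}.$$

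The pair $(u^*,f^*)$ is deterministic, so the moment bound of Lemma 2.1 applies under the integral and under the sum. Together with (4.9), this shows that for both $\mathcal P=\mathcal R$ and $\mathcal P=\widehat{\mathcal R}$,

$$\mathbb E\,\mathcal E_{\rm app}(\theta^*)\le CM^2h^{2s+2a}.\tag{4.10}$$

**Step 3. Conclusion.** Let $\widetilde L\ge\widehat L$ be the quadratic risk in Step 2 of the algorithm. By (4.9),

$$\widehat L(\hat\theta)\le\widetilde L(\theta_0)\le\widetilde L(\theta^*)\le\widehat L(\theta^*)+CM^2h^{2s+2a}.$$

In case (ii), the inequality between the outer terms holds because $\theta^*$ belongs to the class. Theorem 3.1, Lemma 3.1 and (4.10) now bound the contribution of $\mathcal G$ to (3.2). Its complement contributes at most $CM^2e^{-cm}\le CM^2h^{2s+2a}$, since $m\ge h^{-d}$. Finally, for $h=h_*$, each term in parentheses in (3.2) is at most $M^2h_*^{2s+2a}$. $\square$

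*Proof of Theorem 3.3.* We use Assouad's hypercube argument; see [9]. Put $h=h_*$. Choose a closed cube $Q_0\subset\Omega$ on which $V$ is $C^k$, with $|Q_0|\le|\Omega|/2$. Fix a nonzero smooth function supported in its interior. Scale it by $h$ in the space variable, and place $\lfloor1/h\rfloor^d$ translates $\chi_j$ with disjoint supports in $Q_0$. For a sign vector $\iota$, set

$$U_j=c_1Mh^{s+2}\chi_j,\qquad F_j=-\Delta U_j+VU_j,\qquad (u_\iota,f_\iota)=\sum_j\iota_j(U_j,F_j).$$

For integers $r$ we have $\|u_\iota\|_{H^r}\le Cc_1Mh^{s+2-r}$ if $0\le r\le k+2$, and $\|f_\iota\|_{H^r}\le Cc_1Mh^{s-r}$ if $0\le r\le k$. By interpolation, all these pairs are admissible when $c_1$ is small. Since $(F_j,U_j)\ge\|\nabla U_j\|^2$, scaling gives

$$\|F_j\|^2\ge cc_1^2M^2h^{2s+d},\qquad \|U_j\|_{H^\kappa}^2\ge cc_1^2M^2h^{2s+2a+d}.\tag{4.11}$$

We claim that the noise can be chosen so that flipping one sign changes the law of the data by at most $1/2$ in total variation. There are three cases in (3.1).

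- If $\delta=Mh^{s+a}$, take $\xi_\beta=-\partial^\beta u_\iota$. This is admissible for small $c_1$, and the law of the data does not depend on $\iota$.
- If $\sigma^2=mM^2h^{2s+2a+d}$, take $\xi=0$. The Kullback–Leibler divergence is at most $Cm\sigma^{-2}\|U_j\|_{H^\kappa}^2\le Cc_1^2$. Pinsker's inequality proves the claim for small $c_1$.
- If $mh^d=1$, take $\xi=0$. The data change only if a sample point falls in the support of $\chi_j$. This has probability at most $mh^d|Q_0|/|\Omega|\le1/2$.

On the support of $\chi_j$, the squared $L^2$ distances from $\hat f$ to $F_j$ and to $-F_j$ sum to at least $2\|F_j\|^2$. Integrate this inequality against the common part of the two laws, which has mass at least $1/2$. Summing over $j$ and averaging over $\iota$ gives

$$\max_\iota\mathbb E_\iota\|\hat f-f_\iota\|^2\ge\frac12\sum_j\|F_j\|^2\ge cM^2h^{2s}.$$

The same argument in $H^\kappa$, with the second bound in (4.11), applies to $\hat u$. $\square$

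*Proof of Theorem 3.4.* Let $z_h=C_2\sigma(mh^d)^{-1/2}$, with $C_2$ chosen so that $\mathbb EZ_{\beta,h}\le z_h$. Apply Lemma A.2 with $p=14$ to (4.6). The weak variance is at most $|\Omega|\sigma^2/m\le Cz_h^2h^d$. The sum of the fourteenth moments is at most $Cz_h^{14}m^{-6}\le Cz_h^{14}h^{6d}$. Hence

$$\mathbb P(Z_{\beta,h}\ge2z_h+t)\le C(z_h/t)^{14}h^{6d},\qquad \mathbb E(Z_{\beta,h}-3z_h)_+^2\le C\sigma^2h^{5d}/m.$$

The constant in Theorem 3.1 does not depend on $s$ or $M$. We can therefore fix $C_*$ independently of them so that, on $\mathcal G$,

$$\|\hat f_h-f^\dagger\|\le\nu(h)+Y_h,$$

where, with $\theta^*$ the comparison pair at resolution $h$,

$$Y_h=Ch^{-a}\Big(\mathcal E_{\rm app}(\theta^*)^{1/2}+Mh^{s+a}+\sum_{|\beta|\le\kappa}(Z_{\beta,h}-3z_h)_+\Big).$$

By (4.10) and $5d-2a\ge1$, we have $\mathbb EY_h^2\le C(M^2h^{2s}+\sigma^2h/m)$.

Since $\nu$ is nonincreasing, $D(h)\le2\max_{h'\le h}Y_{h'}$. The definitions of $D$ and $\hat h$ give

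$$\|\hat f_{\hat h}-\hat f_h\|\le D(\max\{h,\hat h\})+2\nu(\min\{h,\hat h\})\le2D(h)+4\nu(h).$$

Choose the dyadic $h\in[h_*,2h_*)$. Summing geometric series, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat f_{\hat h}-f^\dagger\|^2\big]\le C\Big(\nu(h)^2+\sum_{h'\le h}\mathbb EY_{h'}^2\Big)\le CM^2h_*^{2s}.$$

On $\mathcal G^c$ all outputs vanish, and this event contributes at most $CM^2e^{-cm}\le CM^2h_*^{2s}$. $\square$

## 5. Conclusions and Discussions

The $H^1$-regularized functional of [6] has the exact rate $\delta^{3/5}$ for $H^2$ sources with nonzero normal derivative. A penalty of higher order, weighted by the local spacing of the samples, removes this limit. The resulting network method attains the minimax error in $\delta$, $\sigma$ and $m$ simultaneously. For $s\ge2$, it matches or improves the rate of [6] even without gradient measurements.

The results concern orders of convergence, and we report no numerical experiments. The constants depend on $d$ and $k$. The linear system in Algorithm 2.1 may be badly conditioned, and we have not studied rounding errors. Our lower bounds concern accuracy and sample size, not the number of weights. For deep networks, the theorem assumes exact integration of the penalty, and we do not know whether $\mathcal O(h^{-d})$ quadrature points suffice in that case.

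## Appendix A. Supplementary Lemmas

**Lemma A.1** (cf. [1, 3]).

*(a) If $U$ is a ball of diameter $t$, $r>d/2$ is an integer and $v\in H^r(U)$, there is a polynomial $p$ of degree less than $r$ with $\|v-p\|_{L^\infty(U)}\le C_{r,d}\,t^{r-d/2}\|D^rv\|_{L^2(U)}$.*

*(b) For integers $0\le i\le j\le r$ and $0<h\le1$, we have $h^{j-i}\|v\|_{H^j}\le C(\|v\|_{H^i}+h^{r-i}\|v\|_{H^r})$. If $r>d/2$, then also $h^{d/2}\|v\|_{L^\infty}\le C(\|v\|+h^r\|v\|_{H^r})$. Here $C$ depends only on $\Omega$ and $r$.*

*(c) For $v\in H^1(\Omega)$, we have $\|v\|_{L^2(\partial\Omega)}^2\le C_\Omega\|v\|\,\|v\|_{H^1}$.*

**Lemma A.2** (Fuk–Nagaev Inequality, Einmahl & Li [7]). *Let $X_1,\dots,X_m$ be independent centered random elements of a separable Hilbert space, with finite moments of order $p>2$. Put $Z=\|\sum_iX_i\|$, and define the weak variance $\varsigma^2=\sup_{\|v\|\le1}\sum_i\mathbb E\langle X_i,v\rangle^2$. Then for $t>0$,*

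$$\mathbb P(Z\ge2\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{3\varsigma^2}\Big)+C_p\,t^{-p}\sum_i\mathbb E\|X_i\|^p.$$

*Proof of Lemma 1.1.* Let $R$ be $\sqrt d$ times the radius of $B_1$. Put

$$P=2q+2d,\qquad W=\frac{\pi N}{2P\log N},\qquad \tau=\frac{\pi}{2N}.$$

**Step 1. One variable.** Let $\varphi(t)=\tanh(W(t+\tau/2))-\tanh(W(t-\tau/2))$. Its Fourier transform is

$$\widehat\varphi(r)=2\tau\,S\Big(\frac{\pi r}{2W}\Big)\frac{\sin(r\tau/2)}{r\tau/2},\qquad S(y)=\frac y{\sinh y},$$

and $e^{-|y|}\le S(y)\le Ce^{-2|y|/3}$. For $|r|\le N$, it follows that $\widehat\varphi(r)\ge\tau N^{-P}$, and that $|\widehat\varphi(r+4Nl)|\le C\tau N^{-2P|l|}$ for integers $l\ne0$. Poisson summation gives

$$\frac{\tau}{\widehat\varphi(r)}\sum_{j\in\mathbb Z}e^{irj\tau}\varphi(t-j\tau)=e^{irt}+\sum_{l\ne0}\frac{\widehat\varphi(r+4Nl)}{\widehat\varphi(r)}e^{i(r+4Nl)t}.$$

The last sum has $C^q(\mathbb R)$ norm at most $CN^{q-P}$.

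The derivatives of $\varphi$ up to order $q$ are bounded by $C\tau N^qWe^{-W|t|}$ for $|t|\ge1$. Dropping the terms with $|j\tau|>R+1$ therefore changes the left side by at most $CN^{P+q}e^{-W}\le CN^{q-P}$ in $C^q([-R,R])$. Thus $e^{irt}$ is approximated within $CN^{q-P}$ by a combination of the $\mathcal O(N)$ fixed functions

$$\tanh(W(t-t_j)),\qquad t_j\in\tau(\mathbb Z+\tfrac12),\quad |t_j|\le R+2,$$

with coefficients bounded by $2N^P$.

**Step 2. Directions.** Every $\zeta$ with $|\zeta|\le N$ can be written, measurably, as $r\vartheta$, where $|r|\le N$ and $\vartheta$ lies in one of the faces $\{\vartheta\in[-1,1]^d:\vartheta_i=1\}$. Let $L=\lceil e^2RN\rceil$. On each face take the tensor Chebyshev grid $\{\vartheta^{(l)}\}$ with $L+q$ nodes per variable. There are $\mathcal O(N^{d-1})$ nodes, and the Lagrange polynomials $p_l$ are bounded by $2^{d-1}$ on the face.

For $x\in B_1$ and $|\beta|\le q$, Taylor's theorem shows that $\vartheta\mapsto\partial_x^\beta e^{ir\vartheta\cdot x}$ is within $N^q(RN)^L/L!\le N^qe^{-N}$ of a polynomial of degree less than $L+q$. Hence

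$$\Big\|e^{i\zeta\cdot x}-\sum_lp_l(\vartheta)e^{ir\vartheta^{(l)}\cdot x}\Big\|_{C^q(B_1)}\le CN^{d-1+q}e^{-N}.$$

Apply Step 1 with $t=\vartheta^{(l)}\cdot x$. This approximates $e^{i\zeta\cdot x}$ within $CN^{d+q-P}$ in $C^q(B_1)$ by the $n\le CN^d$ neurons with parameters $(W\vartheta^{(l)},-Wt_j)$. The coefficients are measurable in $\zeta$ and bounded by $CN^P$. The inner weights have norm at most $W\sqrt d\le N/\log N$.

**Step 3. Superposition.** Insert these approximations into the Fourier inversion formula for $v$, and take real parts. Since $\int|\widehat v|\le CN^{d/2}\|v\|_{L^2(\mathbb R^d)}$, the error is at most

$$CN^{3d/2+q-P}\|v\|_{L^2(\mathbb R^d)}\le CN^{-q}\|v\|_{L^2(\mathbb R^d)}.$$

Also $|\alpha_j|\le CN^{P+d/2}\|v\|_{L^2(\mathbb R^d)}$, so $n|\alpha|_2^2\le CN^{2P+3d}\|v\|_{L^2(\mathbb R^d)}^2$. Finally, $2P+3d=K-2q$. $\square$
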